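# ON THE BEST ORDER OF CONVERGENCE OF ε-STEEPEST DESCENT WITH MEMORYLESS TOLERANCE RULES

Claude

*Autonomous unpublished manuscript*

UDC 519.8

**Abstract.** Dem'yanov's minimax method selects its tolerance ε afresh at every step, from a halving sequence, by inspecting the lengths of the ε-steepest descent vectors. We ask how fast a deterministic rule based only on these lengths can be. The line search is exact, and the error after $k$ steps is measured in the worst case over normalized linear minimax problems of bounded size.

Dem'yanov's rule has error of exact order $1/k$, and no change of its thresholds improves this. Call a rule local if its choice ε depends only on the lengths at tolerances up to a fixed multiple of ε. For local rules the best exponent is the golden ratio $p=(1+\sqrt5)/2$: every such rule has error at least $ck^{-p}$ for infinitely many $k$, and an explicit one has error $O((\ln k/k)^p)$. Without locality, the error is still at least $ck^{-2}$ for infinitely many $k$. By contrast, a rule that remembers its last tolerance converges geometrically on the same class. The lower bounds use at most six affine functions of two variables.

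---

**1°.** Let

$$\varphi(X)=\max_{1\le i\le N}f_i(X),\qquad \Omega=\{X\in E_n\mid h_j(X)\le0,\ j=1,\dots,N_1\},$$

where $f_i$, $h_j$ are affine, $\|\nabla h_j\|=1$, and Ω is bounded. We seek $\varphi^*=\min_\Omega\varphi$. We call $\varphi(X)-\varphi^*$ the *error* and $\varphi(X)-f_i(X)$ the *gap* of $f_i$.

Fix $\varepsilon',\mu'>0$. The elements of $\mathcal E=\{\varepsilon',\varepsilon'/2,\varepsilon'/4,\dots\}$ are called *tolerances*. For $\varepsilon\in\mathcal E$ and $X\in\Omega$ put $\mu=\varepsilon\mu'/\varepsilon'$, and let $V(X,\varepsilon)$ be the shortest vector in

$$\operatorname{co}\{\nabla f_i\mid \varphi(X)-f_i(X)\le\varepsilon\}+\operatorname{cone}\{\nabla h_j\mid h_j(X)\ge-\mu\}.\tag{1}$$

Its length $d(X,\varepsilon)$ is the quantity $d_{\varepsilon\mu}(X)$ of Dem'yanov $(^1)$. If $d(X,\varepsilon)>0$, a *step with tolerance* ε takes $X$ to a minimum point of φ on the feasible part of the ray $X-\alpha V(X,\varepsilon)$, $\alpha\ge0$. For linear constraints the direction needs no correction ($(^1)$, Remark 1).

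Each step in $(^1)$ uses the largest tolerance that passes the test

$$d(X,\varepsilon)\ge\rho(\varepsilon),\tag{2}$$

where $\rho(\varepsilon)=\varepsilon\rho'/\varepsilon'$ and $\rho'>0$. The search in Remark 5 of that paper arrives at the same tolerance. It is stated there, for smooth data, that all limit points are stationary. No rate is given.

Tolerances that are never increased go back to Zoutendijk $(^2)$; see also $(^{3,4})$. Linear and sublinear rates for particular feasible direction methods were obtained in $(^5)$. Kong and Lewis $(^6)$ apply the same restarted halving to Goldstein subgradients and prove upper bounds under growth conditions. Gebken $(^7)$ bounds the distance to a minimum point in terms of the activity and stationarity tolerances. These rate results concern given methods or given tolerance sequences. I know of no earlier lower bound that covers all ways of selecting ε from the numbers $d(X,\varepsilon)$. Such bounds are the subject of this note.

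**2°.** The function $\varepsilon\mapsto d(X,\varepsilon)$ on $\mathcal E$ is the *profile* of $X$. It is nonincreasing, and it vanishes identically only at minimum points, where the process stops.

A *memoryless rule* is any map that assigns to each nonzero profile a tolerance at which that profile is positive. No continuity or monotonicity is required.

The rule is *local* if there is $A\in\{2,4,8,\dots\}$ with the following property. Whenever the rule selects ε for one profile, it selects ε for every profile that agrees with that one at all tolerances not exceeding $A\varepsilon$. Thus functions with gap greater than $A\varepsilon$ do not affect the choice.

A *threshold rule* selects the largest tolerance satisfying (2), where ρ is any positive nondecreasing function with $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. Threshold rules are local with $A=2$.

Fix $M\ge10$. Let $\mathcal K_M$ be the class of problems in which $N+N_1\le M$, $\|\nabla f_i\|\le M$, $\operatorname{diam}\Omega\le M$, and Ω contains a ball of radius 1. For a given rule put

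$$\Delta_k=\sup\,\bigl(\varphi(X_k)-\varphi^*\bigr).$$

The supremum is over all problems in $\mathcal K_M$ and all sequences $X_0,X_1,\dots$ generated by the rule. Clearly $\Delta_k$ is nonincreasing. The letters $c,C$ denote positive constants depending only on $M,\varepsilon',\mu',\rho',A$. We put

$$p=\frac{1+\sqrt5}{2},\qquad\text{so that}\qquad p-1=\frac1p .$$

For tolerances $w\le s$ and numbers $a>b>0$, let $P(a,b,w,s)$ be the profile equal to

$$a\ \text{ for }\varepsilon<w,\qquad b\ \text{ for }w\le\varepsilon<s,\qquad 0\ \text{ for }\varepsilon\ge s.$$

A rule is *fine* on this profile if it selects $\varepsilon<w$, and *coarse* if it selects $w\le\varepsilon<s$. When $s=w$, every rule is fine. We construct one example against each of the two decisions.

In both examples $X=(u,z)$ and $\Omega=[-1,1]^2$. The parameter η always satisfies

$$0<\eta<\min\{10^{-5},\ \varepsilon'/2,\ \varepsilon'/(2\mu')\}.$$

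The iterates under consideration stay in $[-\frac12,\frac12]^2$, so no constraint enters (1) for $\varepsilon\le\eta$. For $\varepsilon>\eta$ the convex hull in (1) will already contain zero. We use repeatedly that a vector $v\in\operatorname{co}\{v_i\}$ is the shortest one if and only if $(v_i,v)\ge\|v\|^2$ for all $i$.

**3°.** The first example is a periodic version of the known zigzag of steepest descent across a kink (cf. $(^8)$, Ch. VIII). Let $w<\eta$ both be tolerances and put $H=w/(6\eta)$. Take the five functions

$$f_\pm=\eta-\tfrac w2\pm3\eta u-4\eta z,\qquad \tilde f_\pm=f_\pm\pm u-H,\qquad f_0=0 .$$

Since $\varphi(0,1)=0$, we have $\varphi^*=0$. Start at $X_0=(H,0)$, where $\varphi=\eta$.

Consider a point with $u=H$ and $\eta/2<\varphi\le\eta$.

- For $\varepsilon<w$, only $f_+$ and $\tilde f_+$ enter (1), and $V=(3\eta,-4\eta)$.
- For $w\le\varepsilon<\eta$, the function $f_-$, whose gap is $w$, also enters, but $f_0$ does not. All gradients present have second coordinate $-4\eta$, so $V=(0,-4\eta)$.
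- For $\varepsilon\ge\eta$, the function $f_0$ enters and $V=0$.

The profile is therefore $P(5\eta,4\eta,w,\eta)$.

A fine step has direction $(-3,4)$. Both $f_+$ and $f_-$ strictly decrease in this direction, and $\tilde f_-$ strictly increases. Hence, as long as φ stays positive, the step ends on the line $u=-H$. It increases $z$ by $8H/3$ and lowers φ by $16w/9$. The situation at $u=-H$ is symmetric. During the first $\eta/(4w)$ steps we have $\varphi\ge5\eta/9$ and $0\le z\le1/9$. This proves the following.

**Lemma 1.** *If a memoryless rule is fine on $P(5\eta,4\eta,w,\eta)$, then $\Delta_k>\eta/2$ for $k\le\eta/(4w)$.*

**4°.** In the second example the zigzag is caused by the tolerance going up and down. Let

$$5\eta\le a\le6\eta,\qquad 3\eta\le b\le4\eta,\qquad 40\eta\le\theta\le\tfrac14,\tag{3}$$

and let $w,s,\ell$ be tolerances with

$$w\le s\le\eta,\qquad 2w\le\ell\le2s.\tag{4}$$

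Here η need not be a tolerance. Put

$$e=(1,0),\qquad v_1=a(\theta,1),\qquad v_2=\frac{b(-\theta,1)}{\sqrt{1+\theta^2}} .$$

By (3),

$$b^2\le0.9\,ab\le(v_1,v_2)\le6\eta b,\qquad -(e,v_2)\ge36\eta b,\qquad \|v_1\|^2<(e,v_1)<1.\tag{5}$$

Take the six functions

$$f_1=-(v_1,X),\qquad f_2=-w-(v_2,X),\qquad f_3=f_1-u,\qquad f_4=f_1+u-\ell,$$

$$f_5=-s-u/8,\qquad f_6=-s+u/8 .$$

Their antigradients are $v_1,\ v_2,\ v_1+e,\ v_1-e,\ e/8,\ -e/8$. We have $\varphi^*\le\varphi(0,1)=-s$.

Consider the polygonal line with vertices

$$X_k=(0,k\ell/\theta)\ \ (k\text{ even}),\qquad X_k=(\ell,k\ell/\theta)\ \ (k\text{ odd}),\qquad 0\le k\le m=\frac{\theta w}{28\eta\ell}.$$

Its links have directions $v_1$ and $v_2$ alternately, and $0\le z\le1/28$ on it. Along each link $f_1$ strictly decreases, by at most $a(1+\theta^2)\ell/\theta<7\eta\ell/\theta$. Hence $-w/4<f_1\le0$ on the whole line.

Every point $X$ of the line is a nonnegative combination of $v_1$ and $v_2$. By (5) and $\|v_1\|>\|v_2\|$, it follows that $0\le(v_2,X)\le(v_1,X)$. Therefore $3w/4<f_1-f_2\le w$. Also $f_3,f_4\le f_1$ and $f_5,f_6\le-3s/4$. Thus $\varphi=f_1$ on the line, and the error there exceeds $3s/4$. By (4), the gaps at the vertices have the following values or ranges.

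| | $f_1$ | $f_2$ | $f_3$ | $f_4$ | $f_5$ | $f_6$ |
|---|---|---|---|---|---|---|
| $k$ even | $0$ | $(3w/4,\,w]$ | $0$ | $\ell$ | $(3s/4,\,s]$ | $(3s/4,\,s]$ |
| $k$ odd | $0$ | $(3w/4,\,w]$ | $\ell$ | $0$ | $(s,\,5s/4]$ | $(s/2,\,s)$ |

Put $a^+=\|v_1\|$, and let $b^-$ be the distance from zero to $\operatorname{co}\{v_1,v_2,v_1+e\}$. Then

$$a^+=a\sqrt{1+\theta^2},\qquad b/\sqrt{1+\theta^2}\le b^-<b .\tag{6}$$

The lower bound for $b^-$ comes from the second coordinates. The upper bound holds because $(v_1+e,v_2)<0$ by (5).

*Let $k$ be even.* For $\varepsilon<w$ the antigradients present are $v_1$ and $v_1+e$, and the shortest vector of their hull is $v_1$. By (5), $f_4$ strictly increases along $v_1$, so the step ends at $X_{k+1}$. For $w\le\varepsilon<\min(\ell,s)$ we have $d=b^-$. For $\varepsilon\ge s$ both $f_5$ and $f_6$ enter, and $d=0$.

*Let $k$ be odd.* For $\varepsilon<w$ the antigradients present are $v_1$ and $v_1-e$, and the shortest vector is $(0,a)$. For $w\le\varepsilon<\ell$ they are $v_1$, $v_2$, $v_1-e$ and possibly $-e/8$. By (5), each has scalar product at least $b^2$ with $v_2$, so the shortest vector is $v_2$. Since $f_3$ strictly increases along $v_2$, the step ends at $X_{k+1}$. For $\varepsilon\ge\ell$ the function $f_3$ enters, and $d\le b^-$. For $\varepsilon\ge2s$ we have $d=0$.

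We have established the following.

**Lemma 2.** *Under (3) and (4), the error at $X_k$ exceeds $3s/4$ for $k\le m$. For $k+1\le m$, a step from $X_k$ leads to $X_{k+1}$ if its tolerance satisfies $\varepsilon<w$ for even $k$, or $w\le\varepsilon<\ell$ for odd $k$. If $\ell=2s$, the profile is $P(a^+,b^-,w,s)$ at even vertices and $P(a,b,w,2s)$ at odd vertices.*

**5°.** We now derive the lower bounds.

**Theorem 1.** *For every threshold rule, $\Delta_k\ge c/k$ for infinitely many $k$. For the rule of $(^1)$ this holds for all $k\ge1$.*

*Proof.* For a small tolerance $w$ put $\eta=\max\{w,\rho(w)/4\}$. Let $s$ be the largest tolerance not exceeding η. Use the example of 4° with $a=5\eta$, $b=4\eta$, $\theta=1/4$, $\ell=2w$.

At odd vertices the tolerance $w$ passes (2), since $b\ge\rho(w)$. The tolerances $\varepsilon\ge2w$ at odd vertices, and $\varepsilon\ge w$ at even vertices, all fail. Indeed, if $\eta=w$, then $s=w$ and $d=0$ at these tolerances. Otherwise $d\le b^-<b=\rho(w)\le\rho(\varepsilon)$.

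Lemma 2 now gives $\Delta_k>3\eta/8$ for $k\le1/(224\eta)$. Since $\eta\to0$ as $w\to0$, the first assertion follows. For the rule of $(^1)$, η is halved whenever $w$ is, which gives the second. ∎

An arbitrary rule need not be fine at the even vertices of a prescribed example. The next lemma finds an example in which it is.

**Lemma 3.** *Let $w,S$ be tolerances with $\eta^2\le w<S\le\eta$. If a memoryless rule is coarse on $P(5\eta,4\eta,w,S)$, then there is a tolerance $s$ with $w\le s<S$ such that*

$$\Delta_k>\frac{3s}{4}\qquad\text{for}\qquad k\le\frac{w}{224\,\eta\sqrt{sS}} .$$

*Proof.* Write $S=2^Jw$. Put $s_j=2^{-j}S$ and $\theta_j=\frac14\sqrt{s_j/S}$. For $1\le j\le J$ we have $\frac14\ge\theta_j\ge\frac14\sqrt\eta\ge40\eta$.

Start from $(a_0,b_0)=(5\eta,4\eta)$. Let $(a_j,b_j)$ be the pair $(a^+,b^-)$ of 4° corresponding to $a=a_{j-1}$, $b=b_{j-1}$, $\theta=\theta_j$. Since $\prod_{j\ge1}\sqrt{1+\theta_j^2}\le\exp(1/32)$, it follows from (6) that all these pairs satisfy (3).

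Let $P_j=P(a_j,b_j,w,s_j)$. The rule is coarse on $P_0$. It is fine on $P_J$, because $s_J=w$. Hence for some $j$ it is coarse on $P_{j-1}$ and fine on $P_j$.

Apply Lemma 2 with $a=a_{j-1}$, $b=b_{j-1}$, $\theta=\theta_j$, $s=s_j$, $\ell=2s_j$. The odd vertices have profile $P_{j-1}$ and the even ones have profile $P_j$. So the method follows the polygonal line for $k\le m=w/(224\eta\sqrt{s_jS})$. ∎

**Theorem 2.** *For every local memoryless rule, $\Delta_k\ge ck^{-p}$ for infinitely many $k$.*

*Proof.* Let η be a small tolerance, and let $w$ be the tolerance in $[\eta^p,2\eta^p)$. We may assume $Aw\le\eta$.

Suppose that the rule is fine on $P(5\eta,4\eta,w,Aw)$, so that it selects some $\varepsilon\le w/2$. This profile agrees with $P(5\eta,4\eta,w,\eta)$ at all tolerances up to $Aw/2$. By locality the rule is fine on the latter profile too. Lemma 1 gives $\Delta_k>\eta/2$ for

$$k=\lfloor\eta^{1-p}/8\rfloor=\lfloor\eta^{-1/p}/8\rfloor .$$

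Suppose instead that the rule is coarse on $P(5\eta,4\eta,w,Aw)$. Lemma 3 with $S=Aw$ gives $\Delta_k>3\eta^p/4$ for $k=\lfloor1/(224A\eta)\rfloor$.

In both cases $\Delta_k\ge ck^{-p}$, and $k\to\infty$ as $\eta\to0$. ∎

**Theorem 3.** *For every memoryless rule, local or not, $\Delta_k\ge ck^{-2}$ for infinitely many $k$.*

*Proof.* Let η be a small tolerance, and let $w$ be the tolerance in $[\eta^{3/2},2\eta^{3/2})$. If the rule is fine on $P(5\eta,4\eta,w,\eta)$, Lemma 1 gives $\Delta_k>\eta/2$ for $k=\lfloor1/(8\sqrt\eta)\rfloor$. If it is coarse, Lemma 3 with $S=\eta$ gives some $s<\eta$ such that $\Delta_k>3s/4$ for $k=\lfloor1/(224\sqrt s)\rfloor$. Let $\eta\to0$. ∎

**6°.** To show that the exponent in Theorem 2 cannot be lowered, we need three estimates of a standard kind for a single step.

**Lemma 4.** *For a problem in $\mathcal K_M$, let $X\in\Omega$, $\varepsilon\in\mathcal E$ and $d=d(X,\varepsilon)$. Then*

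$$\varphi(X)-\varphi^*\le C(\varepsilon+d).\tag{7}$$

*If $d>0$ and a step with tolerance ε leads to $X'$, then*

$$\varphi(X)-\varphi(X')\ge c\,\varepsilon d,\tag{8}$$

$$\varphi(X)-\varphi(X')\ge\varepsilon\qquad\text{or}\qquad d(X',\varepsilon)<d .\tag{9}$$

*Proof.* Write $V=V(X,\varepsilon)=\sum\lambda_i\nabla f_i+\sum\nu_j\nabla h_j$ according to (1).

The error never exceeds $M^2$, so in proving (7) we may assume $\mu<1$. Let $X^*$ be a minimum point and $X^\circ$ the centre of a unit ball in Ω. Put $Y=(1-\mu)X^*+\mu X^\circ$. Every constraint entering (1) satisfies $h_j(Y)\le-\mu\le h_j(X)$. Hence

$$\varphi^*+\mu M^2\ge\varphi(Y)\ge\sum\lambda_if_i(Y)\ge\sum\lambda_if_i(X)+(V,Y-X)\ge\varphi(X)-\varepsilon-Md .$$

This is (7).

Let $g=-V/d$. Since $V$ is the shortest vector of (1), the functions entering (1) have slope at most $-d$ along $g$, and the constraints entering (1) have slope at most $0$. Equality holds whenever $\lambda_i>0$ or $\nu_j>0$.

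Let β be the largest α satisfying all the inequalities

$$f_i(X+\alpha g)\le\varphi(X)-\alpha d,\qquad h_j(X+\alpha g)\le0 .\tag{10}$$

Only functions and constraints absent from (1) can restrict α. As $d\le M$, we get $\beta\ge\min\{\mu,\varepsilon/(2M)\}$. Since $\varphi(X)-\varphi(X')\ge\beta d$, (8) follows.

Now suppose that $\varphi(X)-\varphi(X')<\varepsilon$, so that $\beta d<\varepsilon$. Write $X'=X+\alpha'g$. We claim that $\alpha'\le\beta$. This is clear if β is determined by a constraint in (10). Otherwise it is determined by a function $f_i$ absent from (1), with

$$f_i(X)<\varphi(X)-\varepsilon<\varphi(X)-\beta d=f_i(X+\beta g).$$

This function strictly increases along $g$, so beyond β it exceeds $\varphi(X+\beta g)$. The claim follows.

Thus φ falls by at least $\alpha'd$. The functions with $\lambda_i>0$ fall by exactly $\alpha'd$, and the constraints with $\nu_j>0$ keep their values. Hence $V$ belongs to the set (1) formed at $X'$. It cannot be the shortest vector there, since $g$ would then be a feasible descent direction at $X'$, contrary to the choice of $\alpha'$. This proves (9). ∎

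For a given problem, $d(X,\varepsilon)$ takes at most $2^M$ values, because it is determined by the index sets in (1).

We now define the *step-back rule*. Let $\bar\varepsilon$ be the largest tolerance satisfying (2) with $\rho(\varepsilon)=\varepsilon^{1/p}$. If $\bar\varepsilon<\varepsilon'$ and $d(X,2\bar\varepsilon)>0$, select $2\bar\varepsilon$, the last tolerance that *failed* the test. Otherwise select $\bar\varepsilon$.

This rule is memoryless and local with $A=2$. It uses only vectors that the halving search has already computed.

**Theorem 4.** *For the step-back rule, $\Delta_k\le C(\ln k/k)^p$ for all $k\ge2$. Consequently, the supremum of the exponents γ for which some local memoryless rule has $\Delta_k=O(k^{-\gamma})$ on $\mathcal K_M$ equals $(1+\sqrt5)/2$.*

*Proof.* Let δ be the error before a step.

If $\bar\varepsilon$ is selected, then either $\bar\varepsilon=\varepsilon'$ or $d(X,2\bar\varepsilon)=0$. In both cases $\delta\le C\bar\varepsilon$, by $\delta\le M^2$ or by (7). By (8), φ falls by at least

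$$c\,\bar\varepsilon^{\,1+1/p}=c\,\bar\varepsilon^{\,p}\ge c\delta^p .$$

If $2\bar\varepsilon$ is selected, then $d(X,2\bar\varepsilon)<(2\bar\varepsilon)^{1/p}$, and (7) gives $\bar\varepsilon\ge c\delta^p$. By (9), either φ falls by at least $2\bar\varepsilon\ge c\delta^p$, or $d(\cdot,2\bar\varepsilon)$ strictly decreases. In the latter case call the step *idle*.

Fix $\tau<1/2$ and count the steps with $\delta>\tau$. After an idle step the tolerance $2\bar\varepsilon$ still fails the test. Hence either $\bar\varepsilon$ decreases, or it stays the same and $d(\cdot,2\bar\varepsilon)$ decreases. At idle steps $\bar\varepsilon\ge c\tau^p$, so $\bar\varepsilon$ takes at most $C\ln(1/\tau)$ values. Since $d$ takes at most $2^M$ values, a run of consecutive idle steps has length at most $C\ln(1/\tau)$.

Every other step lowers the error by at least $c\delta^p$. At most $Ct^{1-p}$ such steps begin with $t<\delta\le2t$. Summing over $t=\tau,2\tau,4\tau,\dots$ gives at most $C\tau^{1-p}=C\tau^{-1/p}$ of them.

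The error is therefore at most τ after $C\tau^{-1/p}\ln(1/\tau)$ steps. This is the asserted bound. The last statement follows from it and Theorem 2. ∎

For comparison, the same lemma gives bounds for the two classical rules.

**Theorem 5.** *Let $\rho(\varepsilon)=\varepsilon\rho'/\varepsilon'$. For the rule of $(^1)$, $\Delta_k\le C/k$. If instead one selects the largest tolerance that satisfies (2) and does not exceed the preceding one, then $\Delta_k\le C\,2^{-ck}$.*

*Proof.* Under either rule, the error δ is at most $C\varepsilon$ whenever ε is in use. Indeed, either $\varepsilon=\varepsilon'$, or $2\varepsilon$ has failed (2) at the current or an earlier point and (7) applies. By (8), each step lowers the error by at least $c\delta^2$. This gives $\Delta_k\le C/k$.

Under the second rule, the steps with a given tolerance ε are consecutive. At most $C$ of them lower φ by ε or more. By (9), at most $2^M$ others occur in a row. So each tolerance is used a bounded number of times, and the tolerance at step $k$ is at most $C\,2^{-ck}$. ∎

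**Remark 1.** On $\mathcal K_M$, the rule of $(^1)$ needs on the order of $1/\tau$ steps to guarantee error τ. With the same test and a tolerance that is never increased, $O(\ln(1/\tau))$ steps suffice. By Theorem 3, no use of the current profile can replace this one stored number.

**Remark 2.** The golden ratio appears because one rule must serve all accuracies. If the accuracy τ is prescribed in advance, the best exponent for local rules with fixed $A$ is 2.

For the lower bound, repeat the proof of Theorem 2 with $w\in[\eta^2,2\eta^2)$. Both cases give $\Delta_k>3\eta^2/4$ for $k\le1/(224A\eta)$. Hence $\Delta_k\ge ck^{-2}$ for all $k\ge1$.

For the upper bound, use the step-back rule with $\rho(\varepsilon)=\varepsilon/\sqrt\tau$, and let $\delta>\tau$. A step with tolerance $\bar\varepsilon$ lowers φ by at least $c\delta^2/\sqrt\tau\ge c\delta\sqrt\tau$. A step with tolerance $2\bar\varepsilon$ has $\bar\varepsilon\ge c\delta\sqrt\tau$ by (7), so it is idle or lowers φ by at least $c\delta\sqrt\tau$. Counting as in Theorem 4 gives $O(\tau^{-1/2}\ln^2(1/\tau))$ steps.

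**Remark 3.** The lower bounds concern the worst case over $\mathcal K_M$, and the example depends on $k$. They do not cover randomized rules, or rules that use information other than the profile, such as trial line searches. The upper bounds are proved only for affine data, and their constants grow exponentially with $M$. I do not know whether the logarithm in Theorem 4 can be removed. For rules that are not required to be local, Theorems 3 and 4 place the best exponent between $p$ and 2, and its exact value remains open.

## CITED LITERATURE

1. V. F. Dem'yanov, On finding a minimax on a constrained set, DAN (1970).
2. G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, 1960.
3. E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, 1971.
4. V. F. Dem'yanov, V. N. Malozemov, *Introduction to Minimax*, Wiley, 1974.
5. O. Pironneau, E. Polak, Rate of convergence of a class of methods of feasible directions, Memorandum ERL-M301, University of California, Berkeley, 1971.
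6. S. Kong, A. S. Lewis, Lipschitz minimization and the Goldstein modulus, arXiv:2405.12655 (2024).
7. B. Gebken, Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods, arXiv:2410.01382 (2024).
8. J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer, 1993.
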